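# The Memory–Pass Trade-off of Incremental Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-aided incremental methods converge in very few passes over the data, but they carry a $d\times d$ matrix from one component function to the next. We determine what any smaller summary can achieve. For least squares with condition number $Q$ and $S$ bits of working memory, the optimal number of passes needed to reach accuracy $e^{-\Lambda}$ is
$$\min\Big\{\sqrt Q\,\Lambda,\ \ 1+\frac{d^2}{S}+d\sqrt{\frac{\Lambda}{S}}+\frac{d\Lambda}{S}\Big\},$$
up to logarithmic factors that do not depend on the accuracy. The lower bound allows randomization, arbitrary computation and unlimited storage attached to each component. Its main part is a dichotomy: a method cannot substantially improve on the accelerated full gradient rate until it has moved about $d^2$ bits in total. This threshold does not deteriorate with $Q$ or with the number of passes. In particular, streaming linear regression with nearly linear memory needs $\tilde\Omega(\min\{\sqrt Q,d\})$ passes.

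## 1 Introduction

We study incremental methods for the finite sum problem
$$\min_{\theta\in\mathbb R^d}\ F(\theta)=\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\tfrac12\|X_i\theta-y_i\|^2. \tag{1}$$
Such a method reads one component per step, and $m$ steps make a pass. Let $Q$ be the condition number, $\epsilon$ the target accuracy and $\Lambda=\log(1/\epsilon)$.

An accelerated full gradient method needs about $\sqrt Q\Lambda$ passes and carries $O(d)$ numbers between components. The curvature-aided incremental aggregated gradient (CIAG) method of Wai, Shi, Nedić and Scaglione [1] carries an aggregated Hessian as well. In return, each of its steps is asymptotically as good as a full gradient step. They present it as a compromise between storage, cost per step and convergence rate.

We ask what the best compromise is. Could a sketch, a low-rank approximation, or any other summary much smaller than the Hessian give part of the gain? Problem (1) is the most favorable case for curvature, because its Taylor models are exact. A lower bound for it applies to every class that contains the quadratics, including the class in [1].

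Earlier lower bounds do not answer this question.

- The optimal second-order oracle bounds for finite sums [2, 3] leave memory unrestricted, and then one pass solves (1).
- The bounds for quadratics in [4, 5] restrict how an algorithm may combine gradients and Hessians. The bound in [6] allows only matrix–vector products.
- For unrestricted algorithms, $\Omega(d^2)$ bits are known to be necessary for one round of communication [4] or one pass [7]. Arjevani and Shamir [4] ask for assumption-free bounds with several rounds.
- The memory bounds in [8, 9] concern fresh isotropic Gaussian samples. The communication bounds in [10, 11] count total bits and do not trade them against rounds and conditioning.

This paper gives the whole trade-off up to logarithmic factors; see Table 1. The main result, Theorem 1, is an assumption-free lower bound for any number of passes. It is proved for communication protocols, so it also answers the question in [4].

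| Method | Working memory | Passes, up to logarithmic factors |
|---|---|---|
| Full gradient | $O(d)$ numbers | $Q\Lambda$ |
| Heavy ball [12] | $O(d)$ numbers | $\sqrt Q\Lambda$ |
| CIAG [1] | $O(d^2)$ numbers | $1+Q\Lambda/m$ |
| Best possible (Theorem 2) | $S$ bits | $\min\{\sqrt Q\Lambda,\ 1+d^2/S+d\sqrt{\Lambda/S}+d\Lambda/S\}$ |

**Table 1.** Memory and passes for problem (1).

Several ideas come from elsewhere. The hard instance is a continuous form of pointer chasing [13]. The use of long products is related to [14], and our cleaning procedure is modeled on density restoration in lifting theorems [15]. Section 6.1 uses an entropy version of Drury's multilinear argument for plane transforms [16]. The upper bound combines known devices: momentum [12], quantized preconditioning [11, 17] and gradual transmission of the Hessian [18].

### 1.1 Notations and Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. Logarithms are natural. A tilde, as in $\tilde O$, hides powers of $\log(mdQ)$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{KL}$ for relative entropy and $h$ for differential entropy.

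We use concentration on the sphere [19]. If $u$ is uniform on the unit sphere of $\mathbb R^n$, and $\chi$ is $1$-Lipschitz with mean zero, then
$$\log\mathbb E\,e^{t\chi(u)}\le Ct^2/n\qquad(t\in\mathbb R). \tag{2}$$

## 2 Incremental Methods with Bounded Memory

A method has a random seed and a *working memory* of $S$ bits. Each component also has an unlimited *private storage*, which is accessible only while that component is being read. Both are initially blank.

The order of reading may depend on the seed but not on the data. Cyclic selection, reshuffling and independent sampling are all allowed.

When component $i$ is read, the method overwrites the working memory and the $i$th private storage. The new contents are arbitrary measurable functions of the old contents, $(X_i,y_i)$, the step number and the seed. After $P\ge1$ passes, the output $\hat\theta$ is a function of the seed and of the contents of the working memory at the ends of the passes. The output may therefore be longer than $S$ bits.

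Gradient tables, the stored iterates of CIAG and per-component quasi-Newton matrices are private storage. Aggregated gradients and Hessians are working memory. With cyclic selection, the model includes all multi-pass streaming algorithms.

The following cyclic method attains our bounds. Put
$$\rho=\frac{\sqrt Q-1}{\sqrt Q+1}.$$

> **Algorithm 1. Rounded aggregation.**
>
> **Input:** grid sizes $\eta_0\ge\eta_1\ge\cdots$, all powers of two. Set $\theta^0=\Delta^0=0$ and $g_i=0$.
>
> 1. *Curvature variant only.* Add up rounded copies of the matrices $X_i^\top X_i$, taking as many entries per pass as fit in memory. Keep the sum $\tilde H$ at component $m$.
> 2. For $t=0,1,\dots$, make one pass with $\Delta^t$ and a running sum in memory.
>    - Component $i$ adds $\Delta^t$ to its copy of the iterate to obtain $\theta^t$. It replaces $g_i$ by the rounding of $\nabla f_i(\theta^t)$ to $\eta_t\mathbb Z^d$, and adds the change to the running sum.
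>    - Component $m$ updates $\tilde g=\sum_i g_i$. It forms $\rho^2\Delta^t-(1+\rho)^2\tilde g$ in the *momentum variant*, or $-\tilde H^{-1}\tilde g$ in the *curvature variant*. It rounds this vector to $\eta_{t+1}\mathbb Z^d$ and writes it as $\Delta^{t+1}$.
>
> **Return:** the sum of the increments $\Delta^t$.

Only differences travel between components, so the working memory need not grow as the error decreases.

## 3 Convergence Analysis

Let $X$ and $y$ be the stacked data, and let $\theta^\star$ minimize $F$.

**Assumption 1.** $Q^{-1}I\preceq X^\top X\preceq I$ and $\|y\|\le1$.

A method is *$\epsilon$-accurate* if, on every such instance, $\|X(\hat\theta-\theta^\star)\|\le\epsilon$ with probability at least $2/3$. This inequality is the same as $F(\hat\theta)-F(\theta^\star)\le\epsilon^2/2$.

**Theorem 1.** *Let $d\ge C$ and $S\ge d$. Let $1\le\ell\le\log d$ be an integer, and suppose that $m\ge2\ell$ and $Q\ge C\ell^2$. If*
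$$PS\le \frac{c\,d^{\,2-12/\ell}}{\ell^3\log d},$$
*then every $\epsilon$-accurate method with $P$ passes and $S$ bits satisfies*
$$\epsilon\ \ge\ c\,d^{-2}\exp\big(-C\ell^2P/\sqrt Q\big).$$

**Theorem 2.** *Let $d\ge C$, $m\ge2\log d$, $Q\ge2$, $\epsilon\le1/2$ and $S\ge Cd\log(mdQ)$. Put*
$$\Phi=\min\Big\{\sqrt Q\,\Lambda,\ \ 1+\frac{d^2}{S}+d\sqrt{\frac{\Lambda}{S}}+\frac{d\Lambda}{S}\Big\}.$$
*The least number $P^\star$ of passes of an $\epsilon$-accurate method with $S$ bits satisfies*
$$\Phi/\log^Cd\ \le\ P^\star\ \le\ C\,\Phi\log(mdQ).$$
*Algorithm 1 attains the upper bound deterministically.*

For cyclic selection with $m\ge d$, both lower bounds hold even when every component is a single data point. Complete proofs are in Sections 5 and 6.

### 3.1 Proof Sketch of Theorem 1

The hard system is a cycle of $2\ell$ random rotations, each held by a different component. We group them into two products $U$ and $V$. The proof has three steps.

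1. After each visit, we reveal the action of the rotations on extra vectors, until no single rotation is predictable on any remaining vector. Each predictable vector uses up many of the bits already written. Hence few vectors are revealed in total.
2. A single rotation may still have a noticeable bias, but biases multiply along a product. So $U$ and $V$ act almost like uniformly random rotations on the unrevealed vectors.
3. We solve the system using only the revealed parts of $U$ and $V$. The *frontier* $w$ is the part of this solution that lies in unrevealed directions, and it bounds the error from below. Revealing all of $U$ changes $\|w\|$, on average, by a factor $1+O(\ell/\sqrt Q)+\tilde O(1/d)$.

The last statement holds both before and after a visit to a factor of $U$, and the two comparisons have the same endpoint. So the visit itself barely changes $\|w\|$, whatever the method computes.

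### 3.2 The Attainable Convergence Rates

**Below the threshold —** Take $\ell=\lfloor\log d\rfloor$ and $\epsilon\le d^{-3}$ in Theorem 1. Then
$$P\ge \frac{c\sqrt Q\,\Lambda}{\log^2d}\qquad\text{or}\qquad PS\ge\frac{c\,d^2}{\log^4d}.$$
A constant $\ell$ removes the logarithm from the rate. For each fixed $\nu>0$ and all sufficiently large $d,m,Q$, the condition $PS\le d^{2-\nu}$ forces $P\ge c_\nu\sqrt Q\Lambda$.

**Above the threshold —** For $d^2/S\ll P\le d$, the best error is $\exp(-\tilde\Theta(P^2S/d^2))$. Superlinear convergence thus begins when there has been time to transmit the Hessian. For $P\ge d$, the best error is $\exp(-\tilde\Theta(PS/d))$.

**The price of the CIAG rate —** Suppose that $Q\ge C\log^4d$ and $m\ge CQ\log d$. After one pass of aggregation, CIAG on (1) is exactly gradient descent, so a second pass gives accuracy $d^{-3}$. By Theorem 1, any method that does the same has $S\ge cd^2/\log^4d$. The quadratic working memory of CIAG is therefore necessary, up to logarithmic factors.

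## 4 Conclusions

We have determined the trade-off between memory, passes, conditioning and accuracy for incremental least squares, up to logarithmic factors. In the worst case, one should either use momentum or transmit the whole Hessian.

Three questions remain open. Our lower bounds do not cover data-dependent selection of components. Theorem 1 needs several components and says nothing for $m=2$. Finally, the curvature variant keeps a matrix in private storage, and we do not know whether its bound can be reached without that storage.

## 5 Proof of Theorem 1

Consider instances with exactly $d$ rows, divided into $N$ blocks of known sizes. In a *protocol*, party $j$ holds block $j$. The parties share a random seed and post $R$ messages of $S$ bits on a public board, in an order determined by the seed. A message depends on the seed, the board and the speaker's block. The output depends on the seed and the board.

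A protocol is *$\epsilon$-accurate* if it reaches accuracy $\epsilon$ with probability at least $1/2$ on every such instance satisfying Assumption 1.

**Lemma 1.** *If $m\ge N$, an $\epsilon$-accurate method gives an $\epsilon$-accurate protocol with $R=6NP$. If $m\ge d$, so does a cyclic method that is accurate only for single-row components.*

Theorem 1 follows from this lemma and the next proposition.

**Proposition 1.** *Let $d,S,\ell,Q$ be as in Theorem 1, and let $N=2\ell$. If $RS\le c\,d^{2-12/\ell}/(\ell^2\log d)$, then every $\epsilon$-accurate protocol satisfies $\epsilon\ge c\,d^{-2}\exp(-C\ell R/\sqrt Q)$.*

We now prove the proposition. The lemmas are proved in Sections 5.1–5.3.

Since $\ell R\le d$, the case $Q>d^2$ follows from the case $Q=d^2$. So assume that $Q\le d^2$, and put
$$n=\lfloor d/(2\ell)\rfloor,\qquad k=\lceil3\log d\rceil,\qquad\delta=d^{-6/\ell},\qquad q=\rho^\ell.$$
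Then $d\le n^2$ and $1/d\le1-q\le2\ell/\sqrt Q$. By the choice of constants in the hypotheses, each of
$$1-q,\qquad \frac kn,\qquad \frac{Rk}{n},\qquad \frac{kRS}{n^2\delta^2} \tag{3}$$
is as small an absolute constant as we wish. In particular $q\ge1/2$.

**The instance.** Let $O_1,\dots,O_{2\ell}$ be independent Haar orthogonal $n\times n$ matrices, which we call *layers*. Fix a unit vector $b$. Party $j$ holds the $j$th of the equations
$$\theta_{j+1}-\rho O_j\theta_j=0\quad(j<2\ell),\qquad\theta_1-\rho O_{2\ell}\theta_{2\ell}=b,$$
divided by $1+\rho$. Public equations, added to the first block, set any remaining coordinates to zero. All singular values lie in $[(1-\rho)/(1+\rho),1]=[Q^{-1/2},1]$, so Assumption 1 holds.

The two *halves* of the cycle have products $U=O_\ell\cdots O_1$ and $V=O_{2\ell}\cdots O_{\ell+1}$. The vector $z^\star=(\theta_1^\star,\theta_{\ell+1}^\star)$ solves
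$$(I-qT)z^\star=e,\qquad T=\begin{pmatrix}0&V\\U&0\end{pmatrix},\qquad e=(b,0).$$

Fix a seed for which the protocol succeeds with probability at least $1/2$ on this distribution. There are finitely many possible boards. By approximating the message indicators in $L^1$, we may instead draw each message with probabilities that are continuous, strictly positive functions of the speaker's matrix. We do so while keeping the success probability above $1/3$.

**States and probes.** For the analysis we reveal additional information. A *query* to layer $j$ reveals $O_jv$ (forward) or $O_j^\top v$ (backward), where $v$ is determined by what is already known.

A *probe* of a half starts at one of its layers $j$, with a unit vector $v_j$ orthogonal to the inputs already revealed there. By successive forward and backward queries, it reveals the whole path $v_{i+1}=O_iv_i$ through that half.

A *state* consists of the messages and probes so far. The *free* input and output spaces of a layer are the orthogonal complements of its revealed inputs and outputs. Within a half, the free output space of each layer is the free input space of the next.

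Let $\mu_j$ be the uniform law on the orthogonal matrices that agree with the revealed pairs of layer $j$. Each message and each query involves just one layer. By induction, the layers are therefore independent given the state. The conditional law $\nu_j$ of $O_j$ has a continuous positive density with respect to $\mu_j$, proportional to the product of the probabilities of party $j$'s messages.

For a random unit vector $u$ in a given subspace, define
$$\operatorname{bias}(u)=\sup_\chi|\mathbb E\chi(u)|.$$
The supremum is over polynomials of degree at most $12$ that, on the unit sphere of the subspace, have mean zero and are bounded by $1$. A state is *mixing* if $\operatorname{bias}(Uv)\le n^{-3}$ for every free unit input $v$ of $U$, and likewise for $V$. The bias is computed conditionally on the state, in the free output space.

**Lemma 2.** *There is a class of states, called clean, with the following properties.*

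*(a) The initial state is clean. Every clean state is mixing and contains at most $n/100$ probes.*

*(b) After each message, cleanness can be restored by probing only the speaker's half. This procedure may abort, but over the whole protocol it does so with probability at most $CkRS/(n^2\delta^2)$.*

*(c) Start from a clean state and make up to $k$ adaptive probes of one half, each starting at its first layer. Each of the resulting states is mixing with probability at least $1-n^{-3}$.*

**The frontier.** In a given state, let $M$ agree with $T$ on the revealed inputs and vanish on their orthogonal complement. It is a partial isometry determined by the state. Put
$$G=(I-qM)^{-1},\qquad\Pi=I-M^\top M,\qquad w=\Pi Ge.$$
We have $\|G\|\le1/(1-q)\le d$. Taking squared norms in $Ga-a=qMGa$ gives
$$q^2\|\Pi Ga\|^2+(1-q^2)\|Ga\|^2=2\langle a,Ga\rangle-\|a\|^2. \tag{4}$$
In particular, $\langle a,Ga\rangle\in[1/2,d]$ for every unit vector $a$.

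Now fix a half. Let $M^*$ be obtained from $M$ by replacing the revealed part of that half with its entire product. Define $G^*$ and $w^*$ from $M^*$ in the same way. Note that $w=0$ implies $G^*e=Ge$ and $w^*=0$.

**Lemma 3.** *Conditionally on a clean state, the following hold.*

*(a) $\mathbb E\operatorname{tr}G^*=(1+O(k/n))\operatorname{tr}G$.*

*(b) Suppose that $w\ne0$ and $\operatorname{tr}G\le100n$. Put $\gamma=1-q+k/n$ and $\xi=\|w^*\|^2/\|w\|^2$. Then*
$$\Pr[\xi\notin[1/2,2]]\le Ck/n,\qquad\mathbb E\min\{\xi^{\pm1},2\}\le1+C\gamma.$$

**The frontier decays slowly.** Run the protocol, cleaning after every message. Let $\mathcal F_t$ be the state after the $t$th cleaning, with associated $G_t$ and $w_t$. Thus $G_0=I$ and $\|w_0\|=1$.

At message $t$, define $M^*$ using the speaker's half. The other half is not probed during this cleaning. Hence *$M^*$ is the same random matrix for $\mathcal F_{t-1}$ and for $\mathcal F_t$*, and we may apply Lemma 3 to both states.

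Part (a) gives
$$\mathbb E[\operatorname{tr}G_t\,\mathbf 1_{\text{no abort}}\mid\mathcal F_{t-1}]\le(1+Ck/n)\,\mathbb E[\operatorname{tr}G^*\mid\mathcal F_{t-1}]\le(1+Ck/n)^2\operatorname{tr}G_{t-1}.$$
We have $\operatorname{tr}G_0=2n$, and $Rk/n$ is small. By the maximal inequality for nonnegative supermartingales, the trace exceeds $100n$ before an abort with probability at most $1/20$.

Let $\mathcal A_t$ be the event that, up to time $t$, there is no abort and all traces are at most $100n$. Put
$$r_t=\|w_{t-1}\|/\|w_t\|,\qquad\mathcal E_t=\mathcal A_t\cap\{r_1,\dots,r_t\le2\}.$$
Work on $\mathcal E_{t-1}\cap\mathcal A_t$, and write $x=\|w_{t-1}\|^2/\|w^*\|^2$ and $x'=\|w^*\|^2/\|w_t\|^2$. If $x\le2$, then $w^*\ne0$ and so $w_t\ne0$. If also $x'\le2$, then
$$r_t=\sqrt{xx'}\le(x+x')/2\le2.$$
Apply Lemma 3(b) to $x$ given $\mathcal F_{t-1}$, and to $x'$ given $\mathcal F_t$. On $\mathcal E_{t-1}$ this yields
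$$\Pr[\mathcal A_t,\ r_t>2\mid\mathcal F_{t-1}]\le Ck/n,\qquad\mathbb E[r_t\mathbf 1_{\mathcal E_t}\mid\mathcal F_{t-1}]\le1+C\gamma.$$
Consequently $\mathbb E[\mathbf 1_{\mathcal E_R}/\|w_R\|]\le e^{C\gamma R}$. By (3) and Lemma 2(b), $\Pr[\mathcal E_R]\ge9/10$. Markov's inequality now shows that, with probability at least $4/5$, the final state is clean and
$$\|w_R\|\ge c\exp(-C\ell R/\sqrt Q). \tag{5}$$

**The frontier bounds the error.** Condition on a clean final state. It determines the estimate $\hat z=(\hat\theta_1,\hat\theta_{\ell+1})$, and hence also
$$a=e-(I-qM)\hat z,\qquad\hat w=\Pi\hat z.$$
These vectors satisfy
$$w_R=\hat w+\Pi Ga,\qquad(I-qT)(z^\star-\hat z)=a+qT\hat w.$$
The state is mixing, so $\mathbb E\langle a,T\hat w\rangle^2\le C\|a\|^2\|\hat w\|^2/n$. With probability $1-O(1/n)$ we therefore have $|\langle a,T\hat w\rangle|\le\|a\|\|\hat w\|/2$. In that case
$$2\|z^\star-\hat z\|\ge\|a+qT\hat w\|\ge c(\|a\|+\|\hat w\|)\ge c\|w_R\|/d.$$
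Also $\|X(\hat\theta-\theta^\star)\|\ge\|\hat z-z^\star\|/d$. Together with (5), this shows that the error is at least $c\,d^{-2}\exp(-C\ell R/\sqrt Q)$ with probability at least $3/4$. The error is at most $\epsilon$ with probability above $1/3$, so both events can occur together. This proves Proposition 1. ∎

### 5.1 Proof of Lemma 1

Assign the blocks to $N$ distinct components chosen uniformly at random, and make all other components zero. After each visit to a block, its owner posts the working memory. Everyone can simulate the visits to zero components, including their private storage.

The expected number of messages is $NP$. Stopping after $6NP$ messages reduces the success probability by at most $1/6$.

In the cyclic single-row case, place the rows of each block consecutively. The owner simulates all of them and posts the memory only on leaving the block. This takes $NP$ messages. ∎

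### 5.2 Proof of Lemma 2

Let $\lambda_j$ be the maximum of $\operatorname{bias}(O_jv)$ over free unit inputs $v$. Let $\lambda_j^{(s)}$ be the largest expected value of $\lambda_j$ after at most $s$ further adaptive forward queries to layer $j$.

Both quantities depend only on the density and the revealed pairs of that layer. The densities are continuous and positive, and queries range over compact sets. So the maxima are attained, and maximizers can be chosen measurably.

Call a state *clean* if it contains at most $n/100$ probes and $\lambda_j^{(k)}\le\delta$ for all $j$. Initially all these quantities vanish. All free spaces considered below have dimension at least $n/2$.

*Parts (a) and (c).* Let $\chi$ be a mean-zero polynomial of degree at most $12$ on the free output sphere of layer $j$. Then $v\mapsto\mathbb E\chi(O_jv)$ is such a polynomial on the free input sphere. Its supremum norm is at most $\lambda_j\|\chi\|_\infty$. The layers are independent and their free spaces match, so iteration gives
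$$\operatorname{bias}(Uv)\le\lambda_1\cdots\lambda_\ell,$$
and similarly for $V$. In a clean state this is at most $\delta^\ell\le n^{-6}$, which proves (a).

During the probes in (c), let $s_j$ count the new queries to layer $j$. The product of $\lambda_j^{(k-s_j)}$ over the probed half is a supermartingale. Indeed, a query changes only one factor, and by definition does not increase its expectation. Hence $\mathbb E\prod_j\lambda_j\le n^{-6}$ after each probe. Markov's inequality proves (c).

*Part (b).* By Bernstein's inequality on great circles, every test polynomial in the definition of bias is $12$-Lipschitz. Combining (2) with the variational formula for relative entropy gives
$$\mathrm{KL}(\text{law of }u\,\|\,\text{uniform})\ge c\,n\operatorname{bias}(u)^2. \tag{6}$$

Consider the potential
$$D=\sum_j\mathrm{KL}(\nu_j\|\mu_j).$$
It is nonnegative and initially zero. A message raises its expectation by the conditional mutual information between the message and the speaker's matrix, which is at most $S$. By the chain rule, a query lowers its expectation by the relative entropy of the answer with respect to the uniform law on the free sphere.

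As long as some layer has $\lambda_j^{(k)}>\delta$, perform the following *episode*:

1. Follow an optimal strategy for $\lambda_j^{(k)}$.
2. Query a vector attaining the resulting value of $\lambda_j$.

Complete each of these queries to a probe. The completions query only other layers, so they do not affect the law of the answers at layer $j$. An episode uses at most $k+1$ probes. By (6) and Jensen's inequality, it lowers the expectation of $D$ by at least $cn\delta^2$.

If more than $n/200$ probes have already been made, abort instead of starting an episode. The number of probes then stays below $n/100$. The layers of the other half are unaffected throughout, so they never need an episode.

Since $D\ge0$, the expected total number of episodes is at most $RS/(cn\delta^2)$. An abort requires at least $n/(200(k+1))$ episodes. Markov's inequality proves (b). ∎

### 5.3 Proof of Lemma 3

By symmetry, let the half be that of $U$. In this proof $e$ may be any unit vector. Write $w=w_1+w_2$ for the components in the two blocks of $\mathbb R^{2n}$, so that $w_1$ is a free input of $U$.

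To estimate $G^*e$, we probe the current direction of $w_1$ a total of $k$ times. These probes serve only to compute conditional expectations. If $w_1$ becomes zero, then $G^*e=Ge$ and $w^*=w$, and the remaining steps are void.

**One step.** Let $v=w_1/\|w_1\|$ and $u=Tv$. The probe replaces $M$ by $M^+=M+uv^\top$. Put
$$s=q\Pi Gu,\qquad\sigma=\langle v,s\rangle,\qquad\omega=(1-q^2)\|Gu\|^2.$$
Since $M^\top u=0$, we have $\langle u,Gu\rangle=1$. So (4) gives
$$\|s\|^2+\omega=1. \tag{7}$$
In particular, $u\mapsto s$ is a linear contraction on the free output space. The Sherman–Morrison formula gives
$$G^+e=Ge+\frac{q\|w_1\|}{1-\sigma}Gu,\qquad w^+=w_2+\frac{\|w_1\|}{1-\sigma}(s-\sigma v). \tag{8}$$

Suppose that the current state is mixing. By (2) and the definition of bias, we have two estimates.

- A linear form in $u$ of norm $O(1)$ has mean $O(n^{-3})$, second moment $O(1/n)$ and sixth moment $O(n^{-3})$.
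- For a quadratic form of norm at most $1$, the deviation from its mean under the uniform law has sixth moment $O(n^{-3})$.

Let $s_1$ be the first-block component of $s$. The vector $u$ lies in the second block, and $Gu=u+qGMu$. Thus $s_1$ depends on $u$ only through the revealed part of $V$, whose rank is at most $n/100$. Under the uniform law, the mean of $\|s_1\|^2$ is therefore at most $1/50$.

Call a step *regular* if it starts in a mixing state and
$$|\sigma|\le1/100,\qquad\|s_1\|\le1/4.$$
From a mixing state, a step is regular with probability $1-O(n^{-3})$. By Lemma 2(c), all $k$ steps are regular with probability $1-O(kn^{-3})$.

By (8), a regular step divides $\|w_1\|$ by at least $3$. Let a superscript $(i)$ denote a quantity after $i$ steps. The resolvent identity gives $G^*e-G^{(k)}e=qG^*Tw_1^{(k)}$. Since $3^{-k}\le d^{-3}$, after $k$ regular steps we have
$$\|G^*e-G^{(k)}e\|\le d^{-2}\|w^{(0)}\|,\qquad\|w^*-w^{(k)}\|\le2d^{-2}\|w^{(0)}\|. \tag{9}$$

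**Part (a).** Put $g=\langle e,Ge\rangle$ and $\Pi'=I-MM^\top$. Applying (4) to $M$ and to $M^\top$ gives
$$q^2\|w\|^2\le2g,\qquad q^2\|\Pi'G^\top e\|^2\le2g. \tag{10}$$
By (8), it follows that $g^+/g=1+\kappa/(1-\sigma)$, where $\kappa$ is a linear form in $u$ of norm at most $4$. On a regular step this ratio is $1+\kappa+O(|\kappa\sigma|)$. So, from a mixing state,
$$\mathbb E[g^+\mathbf 1_{\text{regular}}]=(1+O(1/n))\,g.$$

Iterate this $k$ times. All values of $g$ lie in $[1/2,d]$, so the exceptional events contribute $O(dkn^{-3})=O(k/n)$. The remainder in (9) contributes at most $1/d$. Hence
$$\mathbb E\langle e,G^*e\rangle=(1+O(k/n))\langle e,G^{(0)}e\rangle.$$
Summing over an orthonormal basis proves (a).

**Part (b).** A probe changes $G$ by a rank-one matrix of norm at most $2/(1-q)$. Throughout the $k$ steps, therefore,
$$\operatorname{tr}G\le100n+2k/(1-q).$$
Summing the second inequality in (10) over a basis gives $\|G\Pi'\|_F^2\le8\operatorname{tr}G$. So $\omega$ has mean $O(\gamma)$ under the uniform law, and also in a mixing state. By (7), it is a quadratic form of norm at most $1$.

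Put $\alpha=\|w_1\|/\|w\|$ and $\beta=\langle w_2,s\rangle/\|w\|$. Strengthen the definition of a regular step by also requiring $|\beta|\le1/100$ and $\omega\le1/100$. Since $\gamma$ is small, the probability bounds for regularity still hold.

Equations (7) and (8) give
$$\frac{\|w^+\|^2}{\|w\|^2}=1+\zeta,\qquad\zeta=\frac{2\alpha(\beta+\alpha\sigma)}{1-\sigma}-\frac{\alpha^2\omega}{(1-\sigma)^2}.$$
On a regular step, $|\zeta|\le\alpha/16$ and hence $\alpha^+\le\alpha/2$. If all steps are regular, then $\alpha^{(i)}\le2^{-i}$ and
$$7/8\le\prod_i(1+\zeta^{(i)})\le e^{1/8}.$$
With (9), this gives $\xi\in[1/2,2]$ and proves the probability bound.

On a regular step we also have
$$(1+\zeta)^{\pm1}\le1\pm2\alpha(\beta+\alpha\sigma)+C(\beta^2+\sigma^2+\alpha^2\omega).$$
Here $\alpha$ is determined by the current state, while $\beta$ and $\sigma$ are linear forms of norm at most $1$. After $i$ regular steps, it follows that
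$$\mathbb E[(1+\zeta)^{\pm1}\mathbf 1_{\text{regular}}]\le1+C/n+C4^{-i}\gamma.$$
The product of these bounds over $i<k$ is at most $1+C\gamma$. The remainder in (9) and the irregular event add only $O(k/n)$ to $\mathbb E\min\{\xi^{\pm1},2\}$. This proves (b). ∎

## 6 Proof of Theorem 2

Above the threshold we use a second lower bound.

**Proposition 2.** *For $N=2$, $Q\ge2$ and $R\ge1$, every $\epsilon$-accurate protocol satisfies*
$$\Lambda\le C\min\{R\log d+R^2S/d^2,\ \ \log d+RS/d\}.$$

We first show that accuracy $1/2$ can be improved to $d^{-3}$ with $O(\log d)$ repetitions of a protocol. The systems are square, so the error of a point $\theta$ equals $\|y-X\theta\|$. Suppose it is at most $r$.

Run the protocol on the right-hand side $(y-X\theta)/r$, and add $r$ times its output to $\theta$ to form a candidate. Each party posts its squared residual at the candidate, rounded up to a multiple of $r^2/(4N)$ and capped at $r^2$. If the sum is at most $r^2/2$, accept the candidate and replace $r$ by $r/\sqrt2$. Each trial is accepted with conditional probability at least $1/2$, so $O(\log d)$ trials suffice.

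Write $\lesssim$ for an inequality up to a power of $\log d$, and take $\ell=\lfloor\log d\rfloor$. By Lemma 1 and this repetition, we have protocols for $N=2$ and $N=2\ell$ with $R\lesssim P$. Since $\Phi$ increases with $\Lambda$, we may assume $\epsilon\le d^{-3}$. Proposition 2 gives
$$\Lambda\lesssim P+P^2S/d^2,\qquad\Lambda\lesssim PS/d. \tag{11}$$

There are two cases.

- Suppose that the bound on $RS$ in Proposition 1 holds. If $Q\ge C\ell^2$, that proposition gives $\sqrt Q\Lambda\lesssim P$. For smaller $Q$, the same conclusion follows from (11).
- Otherwise $d^2/S\lesssim P$. Then (11) gives $d\sqrt{\Lambda/S}\lesssim P$ and $d\Lambda/S\lesssim P$.

In both cases $\Phi\lesssim P$. It remains to prove Proposition 2 and the upper bound.

### 6.1 Proof of Proposition 2

Now let $n=\lfloor d/2\rfloor$. The unknowns are $x,z\in\mathbb R^n$, with one padding coordinate if $d$ is odd. The parties hold $\phi=(U,a)$ and $\psi=(V,b)$, which define the equations
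$$z=Ux+a,\qquad x=Vz+b.$$
All entries of $U,V,a,b$ are independent and uniform on $[-1/(8n),1/(8n)]$. After the equations are multiplied by $8/9$, the singular values lie in $[7/9,1]$, and Assumption 1 holds with $Q=2$. The solution satisfies $\|x\|,\|z\|\le1/7$.

Fix a seed with success probability at least $1/2$. All entropies below are conditional on the board at a given time. Under this conditioning, $\phi$ and $\psi$ are independent. The entropies are finite because the densities and supports are bounded. Put
$$A=-h(x\mid\phi),\qquad B=-h(z\mid\psi),\qquad E=n\log n+RS/n.$$
Given $\phi$ and $V$, the vector $x$ is a well-conditioned affine image of $b$. So initially $A\le Cn\log n$, and the same holds for $B$. At all times, therefore,
$$0\le A,B\le Cn\log n+RS,\qquad h(\phi),h(\psi)\ge-CnE. \tag{12}$$
We claim that $|A-B|\le CE$.

*An upper bound on $h(x,z)$.* Use the change of variables $a=(I-UV)z-Ub$. Since $x$ is determined by $(z,\psi)$, we get
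$$h(\phi)=h(\phi\mid\psi)\le h(U,z\mid\psi)+n\le-B+h(U\mid x,z)+n.$$
On the other hand, $h(\phi)-A=h(U,a,x)=h(x,z)+h(U\mid x,z)$. Hence
$$h(x,z)\le-A-B+n. \tag{13}$$

*A lower bound on $h(x,z)$.* Given $\phi$ and the board, draw independent copies $x_0,\dots,x_n$ of $x$, and put $z_i=Ux_i+a$. Let
$$\mathcal D=|\det(x_1-x_0,\dots,x_n-x_0)|\le1,\qquad J=-\mathbb E\log\mathcal D.$$
The number $J$ is finite because the densities are bounded. The map $(\phi,x_0,\dots,x_n)\mapsto(x_i,z_i)_{i=0}^n$ is almost everywhere injective, with Jacobian $\mathcal D^n$. Subadditivity of entropy gives
$$h(\phi)-(n+1)A-nJ\le(n+1)h(x,z). \tag{14}$$

To bound $J$, draw one more copy and write it as $x_0+\sum_i\tau_i(x_i-x_0)$. By Cramer's rule, $|\tau_i|$ is a ratio of two variables distributed as $\mathcal D$. So $\log|\tau_i|$ has mean zero and mean absolute value at most $2J$.

A real variable with mean absolute value $s$ has entropy at most $\log(2es)$. Allowing for the sign of $\tau_i$, we obtain $h(\tau_i)\le\log(8eJ)$. Therefore
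$$-A\le-J+n\log(8eJ)\le-(1-1/n)J+n\log(8n^2).$$
With (12), this gives $J\le A+CE$. Then (14) gives $h(x,z)\ge-2A-CE$, and (13) gives $B\le A+CE$. The reverse inequality follows by symmetry, which proves the claim.

A message from the first party leaves $A$ unchanged, and a message from the second leaves $B$ unchanged. So $\max\{A,B\}$ grows by at most $CE$ per message. At the end,
$$-h(x)\le A\le\min\{CRE,\ Cn\log n+RS\}.$$

We may assume $\epsilon\le1/4$. With probability at least $1/2$, the vector $x$ lies in a cube of side $4\epsilon$ determined by the board. It always lies in a fixed unit cube. Thus $h(x)\le\log2+\frac n2\log(4\epsilon)$. Comparing the two bounds proves the proposition. ∎

### 6.2 Analysis of Algorithm 1

Put $H=X^\top X$, $e_t=\theta^t-\theta^\star$ and $\mathcal L=\log(mdQ)$. Then $\|e_0\|\le\sqrt Q$, and in pass $t$ the aggregated gradient has error at most $m\sqrt d\,\eta_t$.

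Suppose that $\|\Delta^t\|\le B\eta_t$ and $\eta_{t-1}\le B\eta_t$ for all $t$, where $\eta_{-1}=1$. Every entry in memory is then an integer multiple of $\eta_t$ of size $O(mB\eta_t)$. So $O(d\log(mB))$ bits suffice.

**Momentum variant.** Let $\eta_t$ be the largest power of two not exceeding $\rho^{t/2}/(5m\sqrt d)$. With $e_{-1}=e_0$, the errors satisfy
$$e_{t+1}=2\rho Ye_t-\rho^2e_{t-1}+\varepsilon_t,\qquad Y=\frac{(1+\rho^2)I-(1+\rho)^2H}{2\rho},$$
where $\|Y\|\le1$ and $\|\varepsilon_t\|\le\rho^{t/2}$.

The impulse response of this recursion is $\rho^t$ times the $t$th Chebyshev polynomial of the second kind at $Y$. Its norm is at most $(t+1)\rho^t$. Hence
$$\|e_t\|\le(2t+1)\rho^t\sqrt Q+\sum_{j<t}(j+1)\rho^{j+(t-1-j)/2}\le CQ\rho^{t/2}.$$
We can thus take $\log B=O(\mathcal L)$, and $O(\sqrt Q\log(Q/\epsilon))$ passes suffice.

**Curvature variant.** Choose $p$ with $\mathcal L\le p\le cS/d$. Round each Hessian entry to within $2^{-p}/(4mdQ)$. Each entry of the sum needs $O(p)$ bits, so Step 1 takes $O(1+d^2p/S)$ passes. The result satisfies
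$$\|\tilde H-H\|\le\frac{2^{-p}}{4Q},\qquad\|\tilde H^{-1}\|\le2Q,\qquad\|I-\tilde H^{-1}H\|\le2^{-p-1}.$$

Put $r_t=\sqrt Q\,2^{-pt}$, and let $\eta_t$ be the largest power of two not exceeding $r_{t+1}/(6m\sqrt d\,Q)$. Rounding perturbs an update by at most $r_{t+1}/2$. By induction, $\|e_t\|\le r_t$.

We can therefore take $\log B=O(p)$, and the total number of passes is $O(1+d^2p/S+\Lambda/p)$. The choice $p=\min\{cS/d,\ \mathcal L+\sqrt{S\Lambda}/d\}$ gives
$$O\Big(1+\frac{d^2\mathcal L}{S}+d\sqrt{\frac\Lambda S}+\frac{d\Lambda}{S}\Big)$$
passes. Taking the better of the two variants completes the proof of Theorem 2. ∎
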